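\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\Weyl}{\mathrm{Weyl}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Single-copy stabilizer learning: nested GHZ states and rounds of adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many rounds of adaptivity are needed to learn a stabilizer group of dimension $n-t$ from single copies of an $n$-qubit state, when measurements act on fixed blocks of $k$ qubits. We determine the logarithm of the worst-case sample complexity up to a constant factor for all $n$, $k$, $t$ and every number of rounds $r$. For polylogarithmic $k$ and $t$ and for $r\ge2$, it is $\Theta(\log n+t+\frac tr(\log n)^{1/(r-1)})$. The upper bound is achieved by an algorithm that needs no entangling gates in this regime. The lower bound, built from nested GHZ states, holds for all measurements that are separable across blocks. In particular, at $t=\Theta(\log n)$, learning from polynomially many copies takes $(1+o(1))\log\log n/\log\log\log n$ rounds. The hierarchy is caused by mixedness: for pure states, two rounds of single-qubit measurements on $\mathrm{poly}(n,2^t)$ copies always suffice.
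\end{abstract}

\maketitle

\section{Introduction}

The Pauli operators that fix a quantum state form its stabilizer group. They are the checks of an error-correcting code, or the Pauli symmetries of a many-body state. If an $n$-qubit state has $n-t$ independent stabilizers, knowing them reduces tomography to $t$ qubits~\cite{GIKL}.

The cost of finding this group depends on the available measurements. Bell measurements on pairs of copies need $\mathrm{poly}(n)$ samples~\cite{Montanaro,GIKL}. With one copy at a time, an exponential dependence on $t$ is unavoidable~\cite{CK}. It is achieved by Clifford circuits acting on the whole register~\cite{GIKL,Chia,Bittel}, and by two staggered layers of logarithmic-size blocks~\cite{COK}.

Cho and Kim~\cite{CK} considered a simpler architecture, in which the qubits are split into fixed blocks of size $k$ and no gate connects two blocks. They showed that random block Cliffords with $k=O(\log n)$ learn almost all groups with $t=O(\log n)$. They also found an exception: the long stabilizer of the GHZ state is seen with probability at most $(2/3)^{n/k}$. One adaptive step repairs this, since the short stabilizers show where to look for the long one. They left open how much adaptivity is needed in general.

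We ask the following question. \emph{Can the GHZ obstruction be nested, so that repairing one layer only exposes the next?}

For pure states it cannot, and two rounds always suffice. For mixed states it can, but each layer uses up part of the $t$ bits of entropy that the state is allowed to have. We find the resulting tradeoff between rounds, copies and $t$. Table~\ref{tab} shows its polynomial regime. Every further round enlarges the class of efficiently learnable groups, and no constant number of rounds reaches $t=\Theta(\log n)$, which the two-layer circuit of Ref.~\cite{COK} handles without adaptivity.

\begin{table}[b]
\caption{\label{tab}The values of $t$ for which all groups of dimension $n-t$ can be learned from $\mathrm{poly}(n)$ copies, for any block size $1\le k\le n^{0.99}$. Every row is tight.}
\begin{ruledtabular}
\begin{tabular}{ll}
Rounds & Range of $t$\\ \hline
$1$ & none\\
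$2$ & $O(1)$\\
$3$ & $O(\sqrt{\log n})$\\
any fixed $r\ge2$ & $O((\log n)^{1-1/(r-1)})$\\
$(1+o(1))\frac{\log\log n}{\log\log\log n}$ & $O(\log n)$
\end{tabular}
\end{ruledtabular}
\end{table}

The proof has three ingredients. The first is a sharp inequality showing that GHZ is exactly the worst stabilizer state for the block-Clifford ensemble. The second is an algorithm that eliminates short linear relations in each round, with an amortized analysis across rounds. The third is a family of stabilizer codes that reveals only one of its layers per round.

\section{Preliminaries}

We follow the notation of Ref.~\cite{CK}. Unsigned Pauli operators $W_x$ are labeled by $x\in V=\F^{2n}$, and $[x,y]=0$ means that $W_x$ and $W_y$ commute. The symplectic complement of $A$ is $A^\perp$. A subspace is isotropic if $A\subseteq A^\perp$ and Lagrangian if $A=A^\perp$. We write $\pi(x)\in\F^n$ for the $X$-part of $x$, and $\cZ=\ker\pi$. Logarithms are in base $2$.

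The stabilizer group of $\rho$ is
\[
S=\Weyl(\rho)=\{x:\tr(\rho W_x)^2=1\}.
\]
Throughout, $\dim S=n-t$ with $0\le t<n$. A \emph{code state} is the maximally mixed state on a stabilizer code.

The qubits are partitioned into $n/k$ fixed blocks of size $k$. To measure in a Lagrangian $L$ is to measure all Pauli operators in $L$ jointly. A uniformly random element of $\mathcal C_k=\mathrm{Cl}(k)^{\otimes n/k}$ measures in a direct sum of independent uniform Lagrangians, one per block.

A POVM is \emph{block-separable} if each element is a nonnegative combination of projectors onto vectors that are products across the blocks. This includes arbitrary operations inside blocks and classical feed-forward between the blocks of one copy.

\section{Learning stabilizer groups in $r$ rounds}

\begin{definition}[Stabilizer group learning~\cite{GIKL,CK}]
Let $0<\epsilon\le1/4$. A learner is given $t$ and copies of $\rho$. With probability at least $2/3$, it must return an isotropic subspace $\widehat S\supseteq\Weyl(\rho)$ with $\E_{x\sim\widehat S}[\tr(\rho W_x)^2]\ge1-\epsilon$.
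\end{definition}

\begin{definition}[Rounds]
In each round, a protocol chooses a list of block-separable POVMs and applies each to a fresh copy. The list may depend on a random seed and on the outcomes of earlier rounds. Let $N_r$ be the least $N$ such that an $r$-round protocol, using at most $N$ copies on every transcript, solves the learning problem for all $\rho$ with $\epsilon=1/5$.
\end{definition}

Our main result is the following.

\begin{theorem}[Rounds versus copies]\label{thm:main}
Let $\Lambda=\log\bigl(2+\frac{n}{k(t+1)}\bigr)$. For all sufficiently large $n$, all $k$ and $t$, and all $r\ge2$,
\begin{align}
\log N_1&=\Theta\bigl(\log n+t+n/k\bigr),\\
\log N_r&=\Theta\Bigl(\log n+t+\frac tr\,\Lambda^{1/(r-1)}\Bigr),
\end{align}
with absolute constants. The upper bounds use only circuits from $\mathcal C_k$. For general $\epsilon$, they hold for both copies and running time with an extra factor $1/\epsilon$. The lower bounds hold even if $\rho$ is promised to be a code state.
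\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

If $k\le n^{0.99}$ and $t=O(\log n)$, then $\Lambda=\Theta(\log n)$. So for $r\ge2$, single-qubit Pauli measurements already achieve the optimal exponent up to a constant factor. Solving $t\Lambda^{1/(r-1)}/r=O(\log n)$ gives Table~\ref{tab} and the next statement.

\begin{corollary}[Round hierarchy]
Let $k\le n^{0.99}$ and $t=\Theta(\log n)$. Then $N_{r+1}=N_r^{o(1)}$ for every fixed $r$. Polynomially many copies suffice with $(1+o(1))\log\log n/\log\log\log n$ rounds. They do not suffice if this number of rounds is reduced by any constant factor.
\end{corollary}

The algorithm measures a small set $U$ of blocks in random bases and all other qubits in the $Z$ basis. Let $L_U$ denote the resulting random Lagrangian. For a subspace $G\subseteq V$, let $G_U$ consist of those $x\in G$ whose $X$-part is supported in $U$. The following lemma is proved in Appendix~\ref{app:vis}.

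\begin{lemma}[Worst-case visibility]\label{lem:vis}
Let $G$ be isotropic with $\dim G\ge n-t$. Let $T\subset G$ be a codimension-one subspace that does not contain $G_U$. Then
\begin{equation}
\Pr\bigl(L_U\cap(G\setminus T)\neq\emptyset\bigr)\ge2^{-t-1}(2/3)^{|U|}.
\end{equation}
When $t=0$ and $U$ contains all blocks, the GHZ state attains equality for every $k$.
\end{lemma}

Combining Lemma~\ref{lem:vis} with computational difference sampling~\cite{GIKL} gives a nonadaptive routine $\mathrm{Query}(U,\eta)$. It finds $S_U$, up to spurious near-stabilizers controlled by the tolerance $\eta$, at a cost of $2^{O(t+|U|)}\mathrm{poly}(n)/\eta$. Querying all blocks learns \emph{every} group in one round from $O(2^t(3/2)^{n/k}n^3/\epsilon)$ copies.

\begin{algorithm}[t]
\caption{Learning $\Weyl(\rho)$ in $r\ge2$ rounds. The parameters $\beta$ and $\eta_j$ are set in Eq.~\eqref{eq:param}.}\label{alg}
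Run $\mathrm{Query}(\emptyset,\eta_1)$. Choose a set of qubits onto which the span of its outputs projects bijectively. From now on, apply Hadamard gates to these qubits before each measurement.\;
Set $\widehat S_2=\{0\}$, $R_2=\emptyset$, $Q_2=[n]$.\;
\For{$j=2$ \KwTo $r$}{
Let $m_j$ be the number of blocks that meet $Q_j$. Call these blocks active.\;
If $m_j\le4\beta$, query the set of all blocks meeting $R_j\cup Q_j$ at tolerance $\eta_j$, and return the span of $\widehat S_j$ and the outputs.\;
Form $P_j$ by adding $8\beta$ independent uniform elements of $Q_j$ to $R_j$.\;
Set $\ell_j=\log(m_j/2\beta)$ and $h_j=\lceil\beta/\ell_j\rceil$.\;
Run $\mathrm{Query}(U,\eta_j)$ for every $U$ that is the union of the blocks meeting $P_j$ and some $2h_j$ active blocks.\;
Let $\widehat S_{j+1}$ be spanned by $\widehat S_j$ and the outputs.\;
Choose $R_{j+1}\subseteq P_j$ whose unit vectors are maximally independent modulo $\pi(\widehat S_{j+1})$. Extend them by $Q_{j+1}\subseteq Q_j\setminus P_j$ to a basis of $\F^n/\pi(\widehat S_{j+1})$.\;
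}
Return $\widehat S_{r+1}$. Undo the Hadamard gates in any returned subspace.\;
\end{algorithm}

Algorithm~\ref{alg} uses further rounds to keep the queries small. After its first round, $\pi(S)$ is a classical code of codimension $t$, and a query finds the codewords supported in $U$. Suppose that the budget is $2^{O(\beta)}$ and about $\beta2^{\ell_j}$ blocks are active. We can then query all sets of about $\beta/\ell_j$ blocks, and each new codeword lets us retire a qubit.

The surviving qubits support no short codeword. By sphere packing, they must account for $\beta\ell_{j+1}/\ell_j$ of the $t$ parity checks. A random sample of the survivors, included in later queries, ensures that different rounds account for different checks. Failure in round $r$ therefore requires
\[
t\ge\beta\sum_{j=2}^{r}\frac{\ell_{j+1}}{\ell_j}\ge\beta(r-1)\Lambda^{-1/(r-1)},
\]
where $\ell_{r+1}=1$.

\section{Lower bound}

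The hard states are built from the GHZ encoding $\ket a\mapsto\bigotimes_{i=1}^bU_i\ket a$, for $a\in\{0,1\}$, with hidden single-qubit Cliffords $U_i$. If any qubit is measured in its hidden basis, the logical coherence is lost.

With uniformly random $U_i$, this defeats one round. However, that round can reveal a product basis in which all outcomes are equally likely. A learner may then keep most qubits in that basis and avoid the hidden bases altogether.

The inner layers therefore use a different encoding. One hidden qubit, the \emph{center}, has hidden basis $Z$, and each of the others has hidden basis $X$ or $Y$. To preserve coherence, a learner has to move the center away from $Z$ while keeping nearly all other qubits in $Z$. In effect, it has to guess the center.

One center is cheap to guess. Between layers we therefore dephase with $t/r$ parity checks of a classical code, so that the remaining coherences involve many centers at once. Until a layer has been learned, everything inside it looks maximally mixed. Balancing the sizes of $r$ layers gives the exponent in Theorem~\ref{thm:main}.

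\section{Pure states}

The dephasing in this construction is essential.

\begin{theorem}[Two rounds for pure states]\label{thm:pure}
If $\rho$ is pure, two rounds of single-qubit Pauli measurements on $\mathrm{poly}(n,2^t,1/\epsilon)$ copies solve the learning problem. They also determine $\rho$ to trace distance $\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:pure}. Its post-processing is an exhaustive search, so the theorem concerns copies only. At $t=\Theta(\log n)$ and $k\le n^{0.99}$, two rounds thus need $\mathrm{poly}(n)$ copies for pure states and $n^{\Theta(\log n)}$ copies for code states.

\section{Discussion and Outlook}

The single adaptive step that repairs the GHZ state is the first level of an infinite hierarchy. How much of this hierarchy matters depends on the stabilizer dimension and on whether the state is pure.

We have not determined the constants in the exponent. We also do not know whether Theorem~\ref{thm:pure} can be made time-efficient. Finally, our lower bound uses that the partition into blocks is fixed. It would be interesting to know how much of the hierarchy remains if the learner may choose a new partition for each copy.

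\appendix
\onecolumngrid

\section{Related work}

\paragraph{Single-copy stabilizer learning.}
The closest work is Ref.~\cite{CK}, which gives the average-case guarantee for $\mathcal C_k$, the GHZ example and the lower bound in $t$. Cho, Oh and Kim~\cite{COK} prove worst-case visibility $\Omega(2^{-t})$ for two staggered layers of blocks. Bittel et al.~\cite{Bittel} learn pure states adaptively from $O(n2^t)$ copies at constant accuracy. Both of these protocols use gates that connect the whole register, so they lie outside the block model.

\paragraph{Product measurements.}
Arunachalam et al.~\cite{ABDY} learn phase states by measuring all but one qubit in the $Z$ basis, and our queries generalize this measurement. Our first round implements the standard local reduction to graph-state form~\cite{VDD}. Together these two ideas already give a two-round algorithm for $t=0$. Learning stabilizer codes with product measurements is studied in Ref.~\cite{LTO}. Lee, Jiang and Sharma~\cite{LJS} use a GHZ state in hidden Pauli bases to illustrate the role of adaptivity, and this state is our outermost layer. The effect of random Pauli measurements on logical operators is studied in Ref.~\cite{LY}. The comparison of conditional states along hypercube edges in Appendix~\ref{app:pure} is due to Huang, Preskill and Soleimanifar~\cite{HPS}.

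\paragraph{Rounds of adaptivity.}
Adaptive and nonadaptive protocols are separated in Refs.~\cite{CGZ,DF,Goldar}. Chen, Gong and Zhang~\cite{CGZ} ask for natural learning tasks in which more rounds are strictly more powerful. Theorem~\ref{thm:main} gives one for block-separable measurements. The hierarchy of Ref.~\cite{TS} counts feed-forward steps within one copy, which are free in our model.

\paragraph{Parallel search.}
The classical part of Algorithm~\ref{alg} resembles parallel basis finding in a matroid~\cite{KUW}. Removing longer and longer cycles in successive rounds appears in Refs.~\cite{FGT,KPS}. The fact that a small random sample spans most elements is familiar from Ref.~\cite{Karger}.

\section{Worst-case visibility}\label{app:vis}

\begin{proof}[Proof of Lemma~\ref{lem:vis}]
Fix $s\in G_U\setminus T$. For an isotropic subspace $M$, define
\begin{equation}
Y(M)=\mathbf 1\{M\cap T^\perp\subseteq s^\perp\}\,\frac{|M\cap T^\perp|}{|M\cap T|}.
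\end{equation}
If $L$ is Lagrangian, then $(L\cap T^\perp)^\perp=L+T$. The indicator is then $\mathbf 1\{s\in L+T\}$, and the ratio is $2^{n-\dim T}\le2^{t+1}$. Since $G\setminus T=s+T$, it suffices to prove $\E\,Y(L_U)\ge(2/3)^{|U|}$.

We build $L_U$ one block at a time. We start from the $Z$-type operators outside $U$. These commute with $s$, so initially $Y\ge1$. Now let $M$ be isotropic and supported outside block $i$, with $Y(M)>0$. Let $V_i$ be the Pauli space of that block, and let $L_i$ be a uniform Lagrangian of $V_i$. We claim that
\begin{equation}\label{eq:step}
\E\,Y(M\oplus L_i)\ge\tfrac23\,Y(M).
\end{equation}

Set $A=(T^\perp+M)\cap V_i$ and $B=(T+M)\cap V_i\subseteq A$. For $a\in A$ and $b\in B$, choose $\mu,\mu'\in M$ with $a+\mu\in T^\perp$ and $b+\mu'\in T$. Then $0=[a+\mu,b+\mu']=[a,b]$. Hence $B\subseteq A\subseteq B^\perp$, where the complement of $B$ is taken in $V_i$. Define $\chi(a)=[a+\mu,s]$. This does not depend on the choice of $\mu$, because $M\cap T^\perp\subseteq s^\perp$. It is linear on $A$ and vanishes on $B$.

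Projection to $V_i$ maps $(M\oplus L_i)\cap T^\perp$ onto $L_i\cap A$ with kernel $M\cap T^\perp$. Likewise, it maps $(M\oplus L_i)\cap T$ onto $L_i\cap B$ with kernel $M\cap T$. Put $\overline A=A/B$ and $\overline L=(L_i\cap B^\perp+B)/B$. Then $\overline L$ is a Lagrangian of $B^\perp/B$, and $\overline L\cap\overline A\cong(L_i\cap A)/(L_i\cap B)$. Therefore
\begin{equation}
\frac{Y(M\oplus L_i)}{Y(M)}
=\mathbf 1\{\chi=0\text{ on }L_i\cap A\}\,\frac{|L_i\cap A|}{|L_i\cap B|}
=\sum_{a\in\overline L\cap\overline A}(-1)^{\chi(a)}.
\end{equation}
Let $\dim(B^\perp/B)=2w$. If $w=0$, the sum is $1$. Otherwise, the symplectic maps of $V_i$ that preserve $B$ act transitively on the nonzero vectors of $B^\perp/B$. Each such vector thus lies in $\overline L$ with probability $(2^w-1)/(4^w-1)=1/(2^w+1)$. The expectation of the sum is
\[
1+\frac1{2^w+1}\sum_{a\in\overline A\setminus\{0\}}(-1)^{\chi(a)}\ \ge\ 1-\frac1{2^w+1}\ \ge\ \frac23 .
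\]
This proves Eq.~\eqref{eq:step}. Applying it to each block of $U$ proves the inequality.

For the equality, let $s$ be the label of $X^{\otimes n}$ and let $T$ consist of the even-weight $Z$-strings. The GHZ appendix of Ref.~\cite{CK} shows that a uniform element of $\mathcal C_k$ measures some element of $s+\cZ$ with probability exactly $(2/3)^{n/k}$. The set $s+\cZ$ consists of two cosets of $T$, and elements of different cosets anticommute. So at most one of the cosets meets $L_U$. A phase gate on one qubit exchanges the cosets, so each is met with probability $\frac12(2/3)^{n/k}$.
\end{proof}

\section{Performance guarantees of the learning algorithm}\label{app:upper}

Finitely many samples cannot distinguish exact stabilizers from very good approximate ones. We therefore keep track of the \emph{defect} $d(x)=1-\tr(\rho W_x)^2$, which vanishes exactly on $S$.

\begin{fact}[Properties of the defect]\label{fact:defect}
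(a) $d(x+y)\le d(x)+d(y)$. (b) If $[x,y]=1$, then $d(x)+d(y)\ge1$. (c) If $G$ is spanned by $S$ and by vectors of defect at most $\eta<1/2$, then $G$ is isotropic and $d\le t\eta$ on $G$.
\end{fact}

\begin{proof}
As in Ref.~\cite{CK}, the observables $W_x\otimes\overline{W_x}$ form a commuting representation of $V$. On $\rho\otimes\overline\rho$, the outcome $-1$ has probability $d(x)/2$, so (a) is a union bound. For (b), the squared expectations of two anticommuting Pauli operators sum to at most $1$. In (c), the generators commute by (b), so $\dim(G/S)\le t$. Each element of $G$ is therefore the sum of an element of $S$ and at most $t$ generators.
\end{proof}

\subsection{Part I: Queries}

Fix an integer $\nu\ge n+3$ and a tolerance $0<\eta\le1/(4\nu)$.

\begin{lemma}[Filtering one basis]\label{lem:filter}
There is a routine that measures $O(\nu/\eta)$ copies in a given Lagrangian $L$, runs in time $2^t\mathrm{poly}(\nu)/\eta$, and returns vectors of $L$ with the following properties.
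\begin{enumerate}
\item Except with probability $2^{n+1-\nu}$, all returned vectors have defect at most $4\eta$.
\item If $d\le\eta$ on a subspace $G$, then with probability at least $1/2$ their span contains $G\cap L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Measuring two copies and comparing their eigenvalues gives a difference sample. This is a linear map $f:L\to\F$ with $\Pr(f(x)=1)=d(x)/2$.

Take $\nu$ samples and let $K$ be their common kernel. Take $\lceil6\nu/\eta\rceil$ further samples, and let $\widehat d(x)$ be twice the fraction of them with $f(x)=1$. The function $\widehat d$ is constant on cosets of the subspace $K_0=\{x\in K:\widehat d(x)=0\}$. If $|K/K_0|>2^t$, return nothing. Otherwise, return a basis of $K_0$ and one element of each coset in $K/K_0$ with $\widehat d\le2\eta$.

A vector outside $S^\perp$ has defect $1$, so it lies in $K$ with probability $2^{-\nu}$. Thus $K\subseteq S^\perp$ except with probability $2^{n-\nu}$. In that case $|K/K_0|\le|L\cap S^\perp|/|L\cap S|=2^t$, because $K_0\supseteq L\cap S$.

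By Chernoff and union bounds, the following holds for all $x\in L$ except with probability $2^ne^{-\nu}$: if $d(x)\le\eta$ then $\widehat d(x)\le2\eta$, and if $d(x)>4\eta$ then $\widehat d(x)>2\eta$. This gives property 1.

A sample that is nonzero on $G\cap L$ equals $1$ on half of that space. Hence it is nonzero there with probability $\E_{x\sim G\cap L}[d(x)]\le\eta$, and $K\supseteq G\cap L$ except with probability $\nu\eta\le1/4$. Since $1/4+2^{n+1-\nu}\le1/2$, property 2 follows.
\end{proof}

The routine $\mathrm{Query}(U,\eta)$ applies Lemma~\ref{lem:filter} to $M_U=\lceil2^{t+2}(3/2)^{|U|}\nu\rceil$ independent draws of $L_U$ and returns all outputs. It is nonadaptive.

\begin{lemma}[Guarantee for a query]\label{lem:query}
Let $G\supseteq S$ be a subspace on which $d\le\eta$. Except with probability $(M_U+1)2^{n+1-\nu}$, all outputs of $\mathrm{Query}(U,\eta)$ have defect at most $4\eta$, and their span contains $G_U$.
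\end{lemma}

\begin{proof}
The first claim is a union bound. For the second, let $O$ be the span of the outputs. If $O\not\supseteq G_U$, some codimension-one subspace $T\subset G$ contains $O\cap G$ but not $G_U$. The space $G$ is isotropic, so there are at most $2^n$ candidates for $T$. Fix one. By Lemmas~\ref{lem:vis} and~\ref{lem:filter}, each basis independently puts an element of $G\setminus T$ into $O$ with probability at least $2^{-t-2}(2/3)^{|U|}$. All bases fail to do so with probability at most $e^{-\nu}$.
\end{proof}

For one round, query the set of all blocks with $\nu$ a large multiple of $n$ and $\eta=\epsilon/(4\nu)$. By Lemma~\ref{lem:query} with $G=S$ and Fact~\ref{fact:defect}(c), the span of the outputs is a valid answer with high probability. This uses $O(2^t(3/2)^{n/k}n^3/\epsilon)$ copies and proves the upper bound on $N_1$.

\subsection{Part II: Analysis of the rounds}

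We may assume $2\le r\le\lceil\log\Lambda\rceil+2$. Indeed, at the upper end of this range $\Lambda^{1/(r-1)}\le2$, so the claimed exponent is already $O(\log n+t)$. For a sufficiently large absolute integer constant $c$, set
\begin{equation}\label{eq:param}
\beta=\Bigl\lceil\log n+t+\frac{t\,\Lambda^{1/(r-1)}}{r-1}\Bigr\rceil,\qquad
\nu=c(n+\beta),\qquad
\eta_j=\frac\epsilon\nu\,(4t+4)^{j-r-1}.
\end{equation}
We let the algorithm abort if $|R_j|>t$ for some $j$. We will see that this does not happen when all queries succeed.

\begin{lemma}[Cost]\label{lem:cost}
Algorithm~\ref{alg} measures in $2^{O(\beta)}$ bases. Its sample complexity and running time are $2^{O(\beta)}/\epsilon$.
\end{lemma}

\begin{proof}
If $m_j>4\beta$, then $1<\ell_j\le\log n\le\beta$, and so $h_j\le\beta$. Every query therefore has $|U|\le t+10\beta$. Using $e\ell\le4^\ell$ for $\ell\ge1$, the number of queries in round $j$ is at most
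\[
\binom{m_j}{2h_j}\le\bigl(e\,\ell_j2^{\ell_j}\bigr)^{2h_j}\le2^{6h_j\ell_j}\le2^{12\beta}.
\]
Finally, $r=O(\log\log n)$ gives $r\log(4t+4)\le r^2+\log^2(4t+4)=O(\beta)$. Hence $1/\eta_j\le2^{O(\beta)}/\epsilon$.
\end{proof}

For $j\ge2$ we work in the frame obtained after the Hadamard gates. Write $e_i$ for the unit vectors of $\F^n$, and $\langle P\rangle$ for the span of the $e_i$ with $i\in P$. Define
\begin{equation}
G_j=S+\widehat S_j,\qquad K_j=\pi(\widehat S_j),\qquad E_j=\pi(G_j)+\langle P_j\rangle,
\end{equation}
and put $G_1=S$. By construction, $R_j\cup Q_j$ indexes a basis of $\F^n/K_j$.

A query in round $j$ \emph{succeeds} if the conclusions of Lemma~\ref{lem:query} hold with $G=G_j$. If all queries up to round $j$ succeed, Fact~\ref{fact:defect}(c) shows that $G_{j+1}$ is isotropic, with $d\le4t\eta_j\le\eta_{j+1}$ on it. So Lemma~\ref{lem:query} applies in the next round as well. The number of bases is at most $2^{O(\beta)}\nu$, with an implied constant independent of $c$. For large $c$, all queries therefore succeed with probability at least $0.9$.

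On that event, the returned subspace is isotropic and has $d\le\eta_{r+1}\le\epsilon$ everywhere. It remains to show that it contains $S$.

\begin{lemma}[First round]\label{lem:first}
If the first query succeeds, then $\pi(S)$ has codimension $t$ in the new frame.
\end{lemma}

\begin{proof}
In the old frame, the outputs span a space $O$ with $S\cap\cZ\subseteq O\subseteq S^\perp\cap\cZ$. Let $J$ be the chosen set of qubits. Suppose that $s\in S$ becomes $Z$-type after the Hadamard gates. Then its old $X$-part is supported in $J$, and its old $Z$-part vanishes on $J$. Since $s$ commutes with $O$ and $O$ projects onto $\F^J$, the $X$-part is zero. So $s\in O$. The projection is injective on $O$, and hence $s=0$. Thus $\pi$ is injective on $S$ in the new frame.
\end{proof}

We need one more event: in each round that reaches the sampling step,
\begin{equation}\label{eq:half}
e_i\in E_j\quad\text{for at least half of the }i\in Q_j.
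\end{equation}
To see that this is likely, add the $8\beta$ samples to $\pi(G_j)+\langle R_j\rangle$ one at a time. While the span contains fewer than half of these $e_i$, each sample raises its dimension with probability at least $1/2$. By Lemma~\ref{lem:first}, the dimension can rise at most $t\le\beta$ times. By Hoeffding's inequality, Eq.~\eqref{eq:half} fails with probability at most $e^{-2\beta}\le n^{-2}$ in each round. From now on, assume that it holds and that all queries succeed.

Consider a round $j$ with $m_j>4\beta$. Every set $B\subseteq Q_j$ of at most $2h_j$ qubits is covered, together with $P_j$, by one of the queries. Hence
\begin{equation}\label{eq:found}
x\in G_j,\quad\pi(x)\in\langle P_j\cup B\rangle\quad\Longrightarrow\quad x\in\widehat S_{j+1}.
\end{equation}
Taking $B=\emptyset$ shows that $R_{j+1}$ is independent modulo $\pi(G_j)$. So $|R_{j+1}|\le t$, and the algorithm does not abort.

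\begin{lemma}[Dimension used by a round]\label{lem:pack}
If $2\le j<r$ and $m_j,m_{j+1}>4\beta$, then $E_j\subseteq E_{j+1}$ and
\[
\dim E_{j+1}-\dim E_j\ge\beta\,\ell_{j+1}/\ell_j .
\]
\end{lemma}

\begin{proof}
The choice of $R_{j+1}$ gives $\langle P_j\rangle\subseteq K_{j+1}+\langle R_{j+1}\rangle\subseteq E_{j+1}$. This proves the inclusion.

Let $B\subseteq Q_{j+1}$ be nonempty with $|B|\le2h_j$, and put $e_B=\sum_{i\in B}e_i$. If $e_B\in E_j$, then Eq.~\eqref{eq:found} gives $e_B\in K_{j+1}+\langle P_j\rangle=K_{j+1}+\langle R_{j+1}\rangle$. This contradicts the independence of $R_{j+1}\cup Q_{j+1}$ modulo $K_{j+1}$. Hence the vectors $e_B$ with $B\subseteq Q_{j+1}$ and $|B|=h_j$ are distinct modulo $E_j$.

By Eq.~\eqref{eq:half}, at least $m_{j+1}/2$ unit vectors indexed by $Q_{j+1}$ lie in $E_{j+1}$. Since $\beta/\ell_j\le h_j\le\beta$,
\[
|E_{j+1}/E_j|\ge\binom{\lceil m_{j+1}/2\rceil}{h_j}\ge\Bigl(\frac{m_{j+1}}{2\beta}\Bigr)^{h_j}\ge2^{\beta\ell_{j+1}/\ell_j}.\qedhere
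\]
\end{proof}

\begin{proof}[Proof of the upper bound on $N_r$]
Fix $s\in S$. In any round $j$, adding a suitable element of $\widehat S_j$ to $s$ gives some $s'\in G_j$ with $\pi(s')\in\langle R_j\cup Q_j\rangle$. If $m_j\le4\beta$, the last query finds $s'$, so the returned subspace contains $s$.

Suppose instead that $m_j>4\beta$ for all $2\le j\le r$. We claim that $n-\dim E_r<2h_r$. If not, put $\ell_{r+1}=1$. Lemmas~\ref{lem:first} and~\ref{lem:pack} and the inequality of arithmetic and geometric means then give
\[
t\ge n-\dim E_2\ge\beta\sum_{j=2}^r\frac{\ell_{j+1}}{\ell_j}\ge\beta(r-1)\,\ell_2^{-1/(r-1)}.
\]
Since $\beta\ge t+1$, we have $\ell_2=\log(n/2k\beta)\le\Lambda$. This contradicts Eq.~\eqref{eq:param}.

Choose $J\subseteq Q_r\setminus P_r$ indexing a basis of $\F^n/E_r$, so that $|J|+1\le2h_r$. For each $i\in Q_r\setminus(P_r\cup J)$, there is $g_i\in G_r$ with $\pi(g_i)\in e_i+\langle P_r\cup J\rangle$. By Eq.~\eqref{eq:found}, $g_i\in\widehat S_{r+1}$. Adding suitable $g_i$ to $s'$ gives an element of $G_r$ whose $X$-part lies in $\langle P_r\cup J\rangle$. This element is in $\widehat S_{r+1}$, again by Eq.~\eqref{eq:found}. Hence $s\in\widehat S_{r+1}$, and Lemma~\ref{lem:cost} completes the proof.
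\end{proof}

\section{Lower bound on the $r$-dependence}\label{app:lower}

For a code state, all Pauli expectations outside $S$ vanish. Any subspace strictly containing $S$ has average squared expectation at most $1/2$. So the only valid output is $S$ itself.

\subsection{Part I: One layer}

Let $\sC\subseteq\F^m$ be a linear code with dual code $\sC^*$. Define
\[
w_\sC(p)=\sum_{x\in\sC\setminus\{0\}}p^{|x|},\qquad
\mathcal D_\sC(\sigma)=\E_{y\sim\sC^*}\bigl[Z^y\sigma Z^y\bigr],
\]
where $|x|$ is the Hamming weight. Call an $m$-qubit state $\sigma$ \emph{$\sC$-flat} if its diagonal entries all equal $2^{-m}$ and $\sigma_{zz'}=0$ whenever $z+z'\notin\sC$. A code state is $\sC$-flat exactly when $\pi$ maps its stabilizer group injectively into $\sC$.

We use two random isometries of the form $\Phi\ket a=\bigotimes_{i=1}^bU_i\ket a$, each with an associated number $\kappa$.
\begin{itemize}
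\item \emph{Frame encoder.} The $U_i$ are independent uniform single-qubit Cliffords, and $\kappa=(2/3)^{b/2}$.
\item \emph{Center encoder.} A center $c\in[b]$ is uniform and $U_c=I$. For $i\ne c$, we take $U_i=(\sqrt Z)^{q_i}H$ with independent uniform $q_i\in\mathbb Z_4$. Here $\kappa=\sqrt{2/b}$.
\end{itemize}

\begin{lemma}[Hiding a flat state]\label{lem:hide}
Let $\mathcal E$ apply independent draws of one of these encoders to each of $m$ qubits. Fix a POVM that is separable across all $mb$ output qubits, and let $\mathrm{TV}$ denote the total variation distance between its outcome distributions. Then
\begin{equation}
\E_{\mathcal E}\ \sup_{\sigma\ \sC\text{-flat}}\mathrm{TV}\bigl(\mathcal E(\sigma),\mathcal E(I/2^m)\bigr)\le\tfrac12\,w_\sC(\kappa).
\end{equation}
\end{lemma}

\begin{proof}
First take $m=1$. Let $v=\bigotimes_iv_i$ be a product of unit vectors with Bloch vectors $(x_i,y_i,z_i)$, and put $\alpha=\Phi^\dagger v\in\mathbb C^2$. We claim that
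\begin{equation}\label{eq:alpha}
\E\,\tfrac12\|\alpha\|^2=2^{-b},\qquad\E\,|\alpha_0\alpha_1|\le2^{-b}\kappa.
\end{equation}
The first identity holds because each randomized factor $|\bra{v_i}U_i\ket a|^2$ has mean $1/2$. For the center, the average over $a$ gives the same value.

For the second, we have $|\bra{v_i}U_i\ket0\bra{v_i}U_i\ket1|=\frac12\sqrt{1-\zeta_i^2}$, where $\zeta_i$ is the Bloch component of $v_i$ along $U_iZU_i^\dagger$. For the frame encoder, $\E\zeta_i^2=1/3$, and the claim follows by concavity. For the center encoder, put $u_i=\sqrt{x_i^2+y_i^2}\le1$. The center contributes $u_c/2$. Any other qubit contributes on average at most $\frac12\sqrt{1-u_i^2/2}\le\frac12e^{-u_i^2/4}$. Hence
\[
2^b\,\E|\alpha_0\alpha_1|\le\frac{e^{1/4}}b\sum_cu_c\,e^{-\|u\|^2/4}
\le\frac{e^{1/4}}{\sqrt b}\,\|u\|e^{-\|u\|^2/4}\le\sqrt{2/b}.
\]

For general $m$, refine the POVM into elements $c_v\ket v\bra v$ with product unit vectors $v$. Refining can only increase $\mathrm{TV}$, and $\sum_vc_v=2^{mb}$. The adjoint encoders map $v$ to $\alpha=\bigotimes_{j=1}^m\alpha^{(j)}$, with independent factors. If $\sigma$ is $\sC$-flat, positivity gives $|\sigma_{zz'}|\le2^{-m}$. Therefore
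\[
\bigl|\bra\alpha(\sigma-I/2^m)\ket\alpha\bigr|
\le2^{-m}\sum_{x\in\sC\setminus\{0\}}\sum_z|\alpha_z\alpha_{z+x}|
=\sum_{x\in\sC\setminus\{0\}}\ \prod_{j:x_j=1}|\alpha^{(j)}_0\alpha^{(j)}_1|\prod_{j:x_j=0}\frac{\|\alpha^{(j)}\|^2}2 .
\]
The right side does not depend on $\sigma$. By Eq.~\eqref{eq:alpha}, its expectation is at most $2^{-mb}w_\sC(\kappa)$. Multiplying by $c_v/2$ and summing over $v$ proves the lemma.
\end{proof}

\begin{lemma}[Choice of code]\label{lem:code}
Let $\tau\ge8$ and $m\ge2\tau$ be integers. There is a code $\sC\subseteq\F^m$ of codimension at most $\tau$ with $w_\sC(\tau/4m)\le2^{-\tau/2}$. If $m\ge32\tau$, we may also require that every nonzero word of $\sC^*$ has weight greater than $m/4$.
\end{lemma}

\begin{proof}
Take the kernel of a uniformly random $\tau\times m$ binary matrix. Then $\E\,w_\sC(\tau/4m)\le2^{-\tau}e^{\tau/4}$. By Markov's inequality, the first property fails with probability at most $2^{-\tau/2}e^{\tau/4}<1/2$. By Hoeffding's inequality, the second fails with probability at most $2^\tau e^{-m/8}<1/2$.
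\end{proof}

\subsection{Part II: Nesting the layers}

Fix integers $r\ge2$ and $\tau,\lambda\ge8$. Set
\begin{equation}
\ell_j=\lambda^{r-j}\quad(0\le j\le r),\qquad m_j=\tau2^{\ell_j}\quad(1\le j\le r),\qquad m_0=2\ell_0m_1 .
\end{equation}
For $1\le j\le r$, fix a code $\sC_j\subseteq\F^{m_j}$ from Lemma~\ref{lem:code}, with the extra property when $j<r$. Let $\mathcal E_j$ encode $m_j$ qubits into $m_{j-1}$ qubits, with $b=m_{j-1}/m_j$. We use frame encoders for $j=1$ and center encoders for $j\ge2$, all independent.

Let $\kappa_j$ be the value of $\kappa$ in layer $j$. Then $\kappa_1=(2/3)^{\lambda\ell_1}$, and $\kappa_j=2^{1/2-(\lambda-1)\ell_j/2}$ for $j\ge2$. In both cases,
\[
\kappa_j\le2^{-(\lambda-2)\ell_j/2}\le2^{-3\lambda\ell_j/8}\le(\tau/4m_j)^{\lambda/8}.
\]
Since $w_\sC(p^\gamma)\le w_\sC(p)^\gamma$ for $\gamma\ge1$, it follows that
\begin{equation}\label{eq:small}
w_{\sC_j}(\kappa_j)\le2^{-\tau\lambda/16}.
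\end{equation}

Fix a coordinate $i_0$ on which some word of $\sC_r$ is nonzero. Let $\xi$ be a uniform bit, and put $\ket{\phi_\xi}=(\sqrt Z_{i_0})^\xi\ket+^{\otimes m_r}$. Define
\begin{equation}
\sigma_r=\mathcal D_{\sC_r}(\ket{\phi_\xi}\bra{\phi_\xi}),\qquad
\sigma_{j-1}=\mathcal D_{\sC_{j-1}}\mathcal E_j(\sigma_j)\quad(2\le j\le r),\qquad
\sigma_0=\mathcal E_1(\sigma_1).
\end{equation}

\begin{lemma}[Structure of the hard state]\label{lem:struct}
For every choice of encoders and every $j\ge1$, the state $\sigma_j$ is $\sC_j$-flat. The state $\sigma_0$ is a code state with $t'=\sum_j\mathrm{codim}\,\sC_j\le r\tau$ logical qubits. Its stabilizer group is different for $\xi=0$ and $\xi=1$.
\end{lemma}

\begin{proof}
Clifford isometries preserve code states and their number of logical qubits. The channel $\mathcal D_\sC$ maps a code state to a code state, keeping exactly the stabilizers whose $X$-part lies in $\sC$. Let $S_j=\Weyl(\sigma_j)$. Then $\pi$ maps $S_r$ bijectively onto $\sC_r$.

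A center encoder has one check $Z_cX_i$ or $Z_cY_i$ for each $i\ne c$, up to sign. Its logical operators are $Z_c$ and $X_c\prod_{i\ne c}Z_i$. By downward induction, $\pi$ is therefore injective on $S_{j-1}$, and
\[
\pi(S_{j-1})=\{x\in\sC_{j-1}:\text{the restriction of $x$ to the centers lies in }\pi(S_j)\}.
\]
This proves flatness. There are $m_j\le m_{j-1}/4$ centers, so they support no nonzero word of $\sC_{j-1}^*$. Hence restriction to the centers maps $\sC_{j-1}$ onto $\F^{m_j}$. Consequently, it maps $\pi(S_{j-1})$ onto $\pi(S_j)$, and the codimensions add. This gives the value of $t'$.

Applying $\sqrt Z$ before a center encoder is the same as applying it to the center afterwards. It also commutes with the dephasing channels. So the two versions of $\sigma_1$ differ by $\sqrt Z$ on a single qubit. By the surjectivity just shown and the choice of $i_0$, some stabilizer acts as $X$ or $Y$ on that qubit. This stabilizer anticommutes with its conjugate under $\sqrt Z$. The two groups thus contain an anticommuting pair, and they still do after $\mathcal E_1$.
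\end{proof}

\begin{lemma}[One layer per round]\label{lem:rounds}
If $r\tau\le t$ and $m_0+t\le n/k$, then $N_r\ge\frac13\,2^{\tau\lambda/16}$.
\end{lemma}

\begin{proof}
Place the qubits of $\sigma_0$ in distinct blocks. Make $t-t'$ other qubits maximally mixed, and put the rest in $\ket0$. This gives a code state $\rho$ with stabilizer dimension $n-t$.

Consider a protocol using at most $N$ copies, and fix its seed. We compare the real experiment with an \emph{ideal} one. In round $j$ of the ideal experiment, the copies are prepared with $I/2^{m_j}$ in place of $\sigma_j$. They then depend only on $\mathcal E_1,\dots,\mathcal E_j$. So the ideal output is independent of $\xi$ given the encoders. By Lemma~\ref{lem:struct}, it is correct with probability at most $1/2$.

Run both experiments with the same encoders and the same $\xi$. Couple the outcomes of each copy optimally for as long as the transcripts agree. The probability that they ever disagree is at most the expected sum, over the copies measured in the ideal experiment, of the total variation distances between the real and ideal outcome distributions.

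To bound the terms of round $j$, condition on $\mathcal E_1,\dots,\mathcal E_{j-1}$ and on the ideal transcript of the earlier rounds. This fixes the list of POVMs and leaves the distribution of $\mathcal E_j$ unchanged. Pull each POVM back through the padding and through $\mathcal E_1,\mathcal D_{\sC_1},\dots,\mathcal E_{j-1},\mathcal D_{\sC_{j-1}}$. The result is separable across all $m_{j-1}$ qubits. Indeed, each block contains at most one qubit of $\sigma_0$, the adjoint encoders map product vectors to product vectors, and the dephasing channels are mixtures of product unitaries.

This POVM is applied to $\mathcal E_j(\sigma_j)$ in the real experiment and to $\mathcal E_j(I/2^{m_j})$ in the ideal one. By Lemmas~\ref{lem:hide} and~\ref{lem:struct} and Eq.~\eqref{eq:small}, each copy contributes at most $\frac122^{-\tau\lambda/16}$ in expectation. Averaging over the seed gives $\frac23\le\frac12+\frac N22^{-\tau\lambda/16}$.
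\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
\emph{The terms $t$ and $\log n$.} These hold for any number of rounds. As in Ref.~\cite{CK}, consider the states $\ket0\bra0^{\otimes(n-t-1)}\otimes(I+W)/2^{t+1}$, where $W$ is a uniform non-identity Pauli operator on $t+1$ qubits. Every unit vector $v$ satisfies $\E_W\bra vW\ket v^2=1/(2^{t+1}+1)$. So for any POVM, dropping $W$ changes the outcome distribution by at most $\frac122^{-(t+1)/2}$ in expected total variation. Without $W$, the success probability is at most $1/3$. The coupling above then gives $N_r\ge\frac232^{(t+1)/2}$.

Next, there are at least $\prod_{i=t+1}^n2^i\ge2^{n(n-t)/2}$ isotropic subspaces of dimension $n-t$~\cite{CK}. One of $K$ equally likely states on $nN$ qubits can be identified with probability at most $2^{nN}/K$. Hence $N_r\ge(n-t)/2-1$. Together, the two bounds give $\log N_r=\Omega(\log n+t)$.

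\emph{One round.} Encode $(\sqrt Z)^\xi\ket+$ with one frame encoder of size $b=\min(n/k,n-t)$, and pad it as in Lemma~\ref{lem:rounds}. The same argument, with $m=1$ and $\sC=\F$ in Lemma~\ref{lem:hide}, gives $N_1\ge\frac13(3/2)^{b/2}$. Since $b+t\ge n/k$, the claim for $N_1$ follows.

\emph{Two or more rounds.} Put $\Gamma=\frac tr\Lambda^{1/(r-1)}$. We may assume $\Gamma>64(\log n+t)$, since otherwise the bound already proved suffices. Then $\Lambda^{1/(r-1)}>128$. Also $t/r>32$, because $\Lambda\le2\log n$. Choose
\[
\tau=\lfloor t/r\rfloor,\qquad\lambda=\bigl\lfloor(\Lambda/4)^{1/(r-1)}\bigr\rfloor .
\]
Then $\tau,\lambda\ge8$ and $\tau\lambda\ge\Gamma/16$. Moreover $\ell_1\le\Lambda/4$ and $2\ell_0\le2\ell_1^2\le4^{\ell_1}$, so
\[
m_0+t\le t\,(2^{3\Lambda/4}+1)\le(t+1)(2^\Lambda-2)=n/k.
\]
Lemma~\ref{lem:rounds} gives $N_r\ge\frac132^{\Gamma/256}$.
\end{proof}

\section{Two rounds for pure states}\label{app:pure}

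\begin{fact}[Minimum-distance estimate~\cite{DL}]\label{fact:select}
Suppose that a distribution $p$ is within total variation distance $\zeta$ of one of $K$ known distributions. From $O(\log K/\zeta^2)$ samples of $p$, one can select a member within distance $4\zeta$ of $p$, with probability at least $0.9$.
\end{fact}

The first round will learn the moduli of the amplitudes. The next lemma supplies a measurement that is sensitive to their phases.

\begin{lemma}[States with known moduli]\label{lem:moduli}
Let $\phi$ be a known pure state of stabilizer dimension at least $n-t$. Let $\mathcal M$ be the set of vectors $\chi$ with $|\chi_z|=|\phi_z|$ for all $z\in\F^n$. There is a randomized single-qubit Pauli measurement, depending only on $\phi$, such that all $\chi,\chi'\in\mathcal M$ satisfy
\[
\mathrm{TV}(\chi,\chi')\ge\frac{1-|\langle\chi|\chi'\rangle|^2}{2n\,5^{t+1}}.
\]
\end{lemma}

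\begin{proof}
Take $G\subseteq\Weyl(\phi)$ of dimension $n-t$. The distribution $q(z)=|\phi_z|^2$ is supported on a coset of the subspace $A\subseteq\F^n$ annihilated by $G\cap\cZ$. It is invariant under translation by $\pi(G)$, which has codimension $t$ in $A$. Choose a partition $[n]=J_1\cup J_2\cup J_3$ such that $\pi(G)$ projects bijectively onto $J_1$, and $A$ projects bijectively onto $J_1\cup J_2$. Then $|J_2|=t$. Under $q$, the bits in $J_1$ are uniform, and those in $J_3$ are known affine functions of the others.

Measure $J_3$ in the $X$ basis. For every $\chi\in\mathcal M$, the outcome is uniform. Up to a phase and a known $Z$-string, the remaining state is $\chi$ with the coordinates in $J_3$ deleted. The $Z$-string can be undone by relabeling Pauli outcomes, and the deletion preserves inner products on $\mathcal M$. We may therefore write
\[
\chi=2^{-|J_1|/2}\sum_{u\in\F^{J_1}}\ket u\ket{\chi_u},
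\]
where the $\chi_u$ are unit vectors on $J_2$.

Choose $i\in J_1$ uniformly. Measure $J_1\setminus\{i\}$ in the $Z$ basis, and each qubit of $J_2\cup\{i\}$ in a random Pauli basis. If $J_1$ is empty, measure only $J_2$; the last paragraph of the proof then applies directly.

The $Z$ outcomes are uniform for both $\chi$ and $\chi'$. Put $g(u)=\langle\chi_u|\chi'_u\rangle$. The two conditional states on $J_2\cup\{i\}$ have overlap $(g(u)+g(u+e_i))/2$. The Fourier coefficients of $g$ satisfy $\widehat g(0)=\langle\chi|\chi'\rangle$ and $\sum_w|\widehat g(w)|^2\le1$. Hence
\[
\E_{i,u}\Bigl|\frac{g(u)+g(u+e_i)}2\Bigr|^2
=\sum_w|\widehat g(w)|^2\Bigl(1-\frac{|w|}{|J_1|}\Bigr)
\le1-\frac{1-|\langle\chi|\chi'\rangle|^2}n .
\]

Finally, consider two pure states on $s\le t+1$ qubits with infidelity $\delta$. The squared differences of their Pauli expectations sum to $2^{s+1}\delta$, so some difference is at least $2^{-s/2}\sqrt\delta$. That Pauli operator is measured with probability at least $3^{-s}$. The total variation distance is therefore at least $\frac125^{-s}\delta$. Averaging over $i$ and $u$ proves the lemma.
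\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Let $\rho=\ket\psi\bra\psi$, and let $0<\zeta<1$. Every pure state of stabilizer dimension at least $n-t$ is obtained by applying a Clifford unitary to $\ket{0^{n-t}}$ and a $t$-qubit state. These states therefore have a net $\mathcal N$ of Euclidean radius $\zeta$, made of such states, with $\log|\mathcal N|=O(n^2+2^t\log(2/\zeta))$. Each round will use $O(\log|\mathcal N|/\zeta^2)$ copies.

In the first round, measure in the computational basis. By Fact~\ref{fact:select}, we find $\phi\in\mathcal N$ whose outcome distribution is within $4\zeta$ of that of $\psi$. Let $\mathcal M$ be as in Lemma~\ref{lem:moduli}. Combining the phases of $\psi$ with the moduli of $\phi$ gives $\chi\in\mathcal M$ with $\|\psi-\chi\|\le\sqrt{8\zeta}\le3\sqrt\zeta$.

In the second round, use the measurement of Lemma~\ref{lem:moduli}. Apply Fact~\ref{fact:select} to the members of $\mathcal N$ that lie within $4\sqrt\zeta$ of $\mathcal M$. This list contains a state within $\zeta$ of $\psi$. Let $\widehat\psi$ be the selected state, and choose $\chi'\in\mathcal M$ within $4\sqrt\zeta$ of it. Then $\mathrm{TV}(\chi,\chi')\le11\sqrt\zeta$. By Lemma~\ref{lem:moduli}, the trace distance between $\psi$ and $\widehat\psi$ is at most
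\[
\gamma=7\sqrt\zeta+\bigl(22\,n\,5^{t+1}\sqrt\zeta\bigr)^{1/2}.
\]
We can make $\gamma\le\epsilon/(8n)$ with $1/\zeta=\mathrm{poly}(n,2^t,1/\epsilon)$. Both selections succeed with probability at least $0.8$.

The defects of any $x$ with respect to $\psi$ and $\widehat\psi$ differ by at most $4\gamma$. Return the span of all $x$ whose defect with respect to $\widehat\psi$ is at most $4\gamma$. These vectors include all of $S$, and each has true defect at most $8\gamma$. By Fact~\ref{fact:defect}(c), their span is isotropic and has defect at most $8t\gamma\le\epsilon$ everywhere.
\end{proof}

\end{document}
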